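# On the Dimension of Convex Surrogates for NDCG

Claude

*Autonomous unpublished manuscript*

## Abstract

The known NDCG consistent surrogates fit a free score to each of $m$ documents, while a retrieval system can afford only $d\ll m$ numbers per query. We study the fraction of the Bayes optimal NDCG that survives, in the worst case over distributions, when these numbers exactly minimize the expectation of a convex surrogate. The surrogate, the document embeddings and the rule producing the ranking may all be tailored to the distribution.

For every nonincreasing discount we give an explicit formula for this fraction. No method of dimension $d$ exceeds it by more than a constant factor, and a least squares method of dimension $O(d\log^4m)$ reaches it up to a constant factor. For NDCG@$K$ with $K$ fixed, the formula has order $(d/m)^{1/3}$. For the untruncated logarithmic discount we find the leading constant as well. The fraction is $(\log d+O(\log\log m))/\log m$, and the $\ell_q$ surrogate of Ravikumar, Tewari and Yang attains it with inner product scores.

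Finally, given $m$, $K$ and $d$, we construct a distribution on which two dimensions suffice for NDCG@$K$ equal to one. On it, minimizing any member of their convex Bregman family, with any $d$-dimensional document embeddings, gives NDCG@$K$ only $O((Kd/m)^{1/3})$.

## 1 Introduction

Search and recommendation systems order a collection of documents in response to a query, and are commonly judged by Normalized Discounted Cumulative Gain (NDCG) [12]. They are trained by minimizing a surrogate loss. Ravikumar, Tewari and Yang [16] showed that the Bayes optimal ranking sorts the expected gains after normalization by the DCG norm, and gave a family of convex Bregman surrogates that recover this ranking (see also [4]). They also asked which surrogates are best suited to NDCG.

That theory lets the $m$ scores of a query vary freely. A *dual encoder* instead maps the query to $z\in\mathbb R^d$ and sorts the scores $Vz$, where the rows of $V$ are document embeddings. Typically $d$ is in the thousands and $m$ in the millions. A convex surrogate remains convex in $z$, but its consistency guarantee is lost. This leads to our question: how much of the optimal NDCG can a convex surrogate deliver in dimension $d$, and which surrogates deliver it?

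Two lines of work come close. The first studies the dimension needed for *exact* consistency [15, 8, 21]. Its lower bounds fix a surrogate and then find a conditional distribution on which it errs. They do not measure the average loss once the embeddings have been fitted to the queries. Nueve et al. [14] identify regions of the simplex where certain low dimensional surrogates remain consistent for classification. The second line asks which rankings a dual encoder can *represent* [19, 17, 1]. In particular, $2K$ dimensions represent every top-$K$ set [18]. Wikum et al. [20] study the separate difficulty of learning the query encoder. The obstruction we find persists with unlimited data and an unrestricted query encoder, and it can occur when the optimal ranking is easy to represent.

Our first result answers the question for every nonincreasing discount, up to a constant factor in NDCG and a factor $O(\log^4m)$ in dimension. The impossibility half gives a single distribution that defeats all convex surrogates of dimension $d$ at once, whatever rule turns $z$ into a ranking. For NDCG@$K$ with $K$ fixed, it follows that guaranteeing a constant fraction of the optimum takes dimension $\Omega(m)$.

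Our second result is sharp to first order for the untruncated logarithmic discount. It shows that the $\ell_q$ surrogate with $q=\log m+2$, which [16] used in experiments, has the asymptotically best guarantee among all convex surrogates. Our third result shows that, for the convex family of [16], vanishing label noise can take NDCG@$K$ from one to nearly zero.

All results concern a fixed document collection and exact population minimizers. The impossibility results need convexity in $z$, so they do not cover losses that first normalize $z$ to unit length. For general discounts, our matching method does not rank by inner products.

Several tools are borrowed. Regressing onto a linear sketch of the labels is due to Hsu et al. [10]. Our sketch combines CountSketch [5] with subsampling at geometric rates [11], as is done for symmetric norms in [3]. Hellinger bounds for a planted coordinate are familiar from streaming lower bounds [2]. Here the coordinate must be hidden from the minimizer of an arbitrary convex program, which is nonlinear and has infinite precision. For this we use the density formula from objective perturbation [6], together with the fact, central to [15, 8], that first order optimality is a linear condition on the distribution.

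## 2 Preliminaries

There are $m\ge2$ documents. A relevance vector $\mathbf r$ gives each document a grade from a finite set containing $0$ and $1$. The gain function $G$ is nonnegative, with $G(0)=0<G(1)$. A *discount* is a sequence $1=D_1\ge\dots\ge D_m\ge0$, and we put $D_j=0$ for $j>m$. Standard NDCG has $D_j=1/\log_2(1+j)$. NDCG@$K$ replaces $D_j$ by zero for $j>K$.

A permutation $\pi$ puts document $i$ at position $\pi(i)$. As in [16], define

$$\|x\|_D=\max_\pi\sum_i|x_i|D_{\pi(i)},\qquad u(\mathbf r)=\frac{G(\mathbf r)}{\|G(\mathbf r)\|_D},$$

with $u=0$ if all gains vanish. If a query has label distribution $\eta$ and $\mu=\mathbb E_\eta u(\mathbf r)$, then $\pi$ has expected NDCG $\sum_i\mu_iD_{\pi(i)}$. The optimum is $\|\mu\|_D$.

For real $t\ge0$, let

$$Z(t)=\sum_{j=1}^m(D_j-D_{j+1})\min(j,t),\qquad \sigma=Z(m)/m. \tag{1}$$

Thus $Z$ interpolates the partial sums of the discount. It is nondecreasing and concave, $Z(t)/t$ is nonincreasing, and $Z(t)=t$ on $[0,1]$. A uniformly random ranking has expected NDCG $\sigma\|\mu\|_1$. For $x\ge0$,

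$$\|x\|_D=\int_0^\infty Z(\#\{i:x_i\ge a\})\,da. \tag{2}$$

**Definition 1.** A *convex method of dimension $d$* consists of a surrogate $\phi(z,\mathbf r)$, finite and convex in $z\in\mathbb R^d$, and a measurable *link* from $\mathbb R^d$ to permutations. On a query with label distribution $\eta$, it applies the link to $z(\eta)$, the minimizer of $\mathbb E_\eta\phi(\cdot,\mathbf r)$ of least Euclidean norm.

As in [16], we assume that these minima are attained for every $\eta$. Adding $\lambda\|z\|_2^2$, for any $\lambda>0$, enforces this. A dual encoder is the case in which $\phi$ is a loss on the scores $Vz$ and the link sorts them.

**Definition 2.** The *best guarantee in dimension $d$* is

$$\rho(m,d)=\inf_P\ \sup\ \frac{\text{expected NDCG of the method under }P}{\text{Bayes optimal NDCG under }P}.$$

The infimum is over joint distributions of queries and labels with positive optimum. The supremum is over convex methods of dimension $d$.

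The method is chosen after $P$. Upper bounds on $\rho$ therefore cover document embeddings trained jointly with the query encoder, as well as learned losses and learned links.

We write $\mathsf H^2(X,X')=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance between the laws of $X$ and $X'$. The metric $\mathsf H$ is jointly lower semicontinuous under weak convergence. If two laws share the marginal of some component, their $\mathsf H^2$ is the average of the conditional $\mathsf H^2$ given that component. For $0\le g\le1$,

$$\mathbb Eg(X)\le 2\,\mathbb Eg(X')+2\mathsf H^2(X,X'),\qquad \mathbb Eg(X)\le\mathbb Eg(X')+\mathsf H(X,X'). \tag{3}$$

The letters $c,C$ denote positive universal constants that may change between occurrences. Unmarked logarithms are natural.

## 3 The Price of Low Dimension

For $1\le d\le m$, set $T=Z(d)/\sigma$, which lies in $[d,m]$. Minimizing over real $k$ and $M$, define

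$$\Gamma(m,d)=\min_{1\le k\le M\le T}\ \frac{Z(kd/M)+Z(d)\sqrt{M/T}}{Z(k)}. \tag{4}$$

**Theorem 1.** *For every discount and every $1\le d\le m$, the following hold.*

*(a) $\rho(m,d)\le C\,\Gamma(m,d)$. This remains true for binary labels with exactly one relevant document.*

*(b) There is a random convex method of dimension at most $Cd\log^4m$ whose expected NDCG is at least $c\,\Gamma(m,d)\|\mu\|_D$ for every $\eta$. Its distribution depends only on $m$ and $d$, apart from the map $u$. Hence $\rho(m,d')\ge c\,\Gamma(m,d)$ whenever $d'\ge Cd\log^4m$.*

Formula (4) describes a query with $k$ good documents hidden among about $T$ weaker ones. A method locates about $kd/M$ of the good documents. The second term is what it earns from the weaker ones.

**Corollary 2.** *For NDCG@$K$, with constants depending only on $K$,*

$$\Gamma(m,d)\asymp(d/m)^{1/3}.$$

*For $D_j=j^{-\beta}$ with $0<\beta<1$, with constants depending only on $\beta$,*

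$$\Gamma(m,d)\asymp\min\Big\{(d/m)^{\beta(1-\beta)},\ (d^{2-\beta}/m^\beta)^{1/3}\Big\}.$$

For $C\log^4m\le d\le m$, these are also the orders of $\rho(m,d)$ up to powers of $\log m$. With $K=1$ and one relevant document, NDCG is multiclass accuracy, so the first law applies to classification too. Proofs not given in the main text are in the supplement.

### 3.1 What a Convex Minimizer Can Reveal

Let $p$ be the density proportional to $(t-1)^4(2-t)^4$ on $(1,2)$. Write $\theta^{i\to a}$ for the vector $\theta$ with coordinate $i$ replaced by $a$.

**Lemma 3.** *Let $\phi_0,\dots,\phi_N:\mathbb R^d\to\mathbb R$ be convex, let $B\ge2$, and let $a\in[0,B]$. Let $z(\theta)$ be the least norm minimizer of $\phi_0+\sum_y\theta_y\phi_y$, assumed to exist at every $\theta\in(1,2)^N$ and every $\theta^{i\to a}$. If the $\theta_y$ are independent with density $p$, then*

$$\sum_{i=1}^N\mathsf H^2\big(z(\theta),z(\theta^{i\to a})\big)\le CB^2d.$$

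So a typical weight can be raised far outside its normal range, to any $B\ll\sqrt{N/d}$, with little effect on the law of the minimizer.

We apply the lemma to the following *planted distribution*. Fix $t\le m$ slots with weights $w_1,\dots,w_t>0$. A query assigns uniformly random distinct documents $I_1,\dots,I_t$ to the slots and draws independent $\theta_1,\dots,\theta_t\sim p$. Given the query, exactly one document is relevant, and it is $I_s$ with probability proportional to $w_s\theta_s$.

Fix a convex method of dimension $d$, and let $e_i$ be the $i$th unit vector. The method outputs the least norm minimizer $z$ of $\sum_sw_s\theta_s\phi(\cdot,e_{I_s})$. Let $z^{(s)}$ be the least norm minimizer with term $s$ deleted.

**Lemma 4.** *If $n-1$ slots other than $s$ have a common weight $b\le w_s$, then*

$$\mathsf H^2\big((I_s,\theta_s,z),(I_s,\theta_s,z^{(s)})\big)\le C\,(w_s/b)^2\,d/n.$$

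*Proof.* Condition on $\theta_s$, on the unordered set of documents occupying these $n$ slots, and on the documents and weights of all remaining slots. Then $I_s$ is uniform on that set. Divide the objective by $b$ and collect the remaining slots into $\phi_0$. The two outputs correspond to replacing the weight of $I_s$ by $w_s\theta_s/b$ and by $0$. Apply Lemma 3 to both values with $B=2w_s/b$, use the triangle inequality, and average. The required minima exist because each objective is a nonnegative multiple of an expected surrogate loss. ∎

Given the other slots, $z^{(s)}$ is fixed and $I_s$ is uniform on $m-t+1$ documents. A ranking computed from $z^{(s)}$ therefore cannot favor $I_s$ over the unoccupied documents.

### 3.2 Proof of Theorem 1(a)

Concavity gives $\Gamma\ge d/m$, so we may assume $m\ge8$. Fix $1\le k\le M\le T$. Plant $k'=\lceil k/4\rceil$ *strong* slots of weight $1$ and $n=\lceil T/4\rceil$ *weak* slots of weight $b=\sqrt{M/T}$. Then $k'\le k$, $n\le T$, and at least $m/4$ documents are unoccupied.

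Let $\pi$ be the ranking returned by any convex method of dimension $d$. Lemma 4 and (3) give

$$\Pr(\pi(I_s)\le j)\le\frac{8j}m+\begin{cases}Cd/M&\text{if $s$ is strong,}\\ Cd/T&\text{if $s$ is weak.}\end{cases}$$

The top $j$ positions hold at most $j$ strong documents. Their expected number is therefore at most $8kj/m+\min(j,Ckd/M)$. Multiply by $D_j-D_{j+1}$ and sum using (1). The expected total discount received by the strong documents is at most

$$8k\sigma+CZ(kd/M).$$

For the weak documents the same argument gives $8T\sigma+CZ(d)\le CZ(d)$.

The total weight $\sum_sw_s\theta_s$ lies between $W=k'+nb$ and $2W$. Also $k\sigma=Z(d)k/T\le bZ(d)$. The method's expected NDCG is thus at most

$$\frac CW\big(Z(kd/M)+bZ(d)\big).$$

Ranking the strong documents first earns at least $Z(k')/(2W)\ge Z(k)/(8W)$. Taking the ratio and minimizing over $k$ and $M$ proves the claim. ∎

## 4 A Family of Near Optimal Surrogates

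We now construct the method in Theorem 1(b). Let $\Lambda=\lceil\log^2m\rceil$, $w=256\Lambda d$ and $R=4\lceil C\log m\rceil$.

For $l=0,\dots,\lceil\log_2m\rceil$, form a set $J_l$ by including each document independently with probability $2^{-l}$. For each $l$, repeat the following $R$ times. Give each document in $J_l$ an independent random sign and an independent uniform bucket in $[w]$, and record the signed sum of the input coordinates in each bucket. This defines a linear map $A$ on $\mathbb R^m$ with $O(d\log^4m)$ outputs. The surrogate is

$$\phi(z,\mathbf r)=\|z-Au(\mathbf r)\|_2^2,\qquad\text{so that}\qquad z(\eta)=A\mu.$$

For $i\in J_l$, each repetition gives an estimate of $\mu_i$, namely the sign of $i$ times the content of its bucket. Let $y_i^l$ be the $(R/4)$th smallest of these estimates. Using the lower quartile makes overestimates unlikely even at noisy sampling rates. Let $y_i$ be the maximum of zero and all the $y_i^l$.

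The link is selected by a fair coin when the method is drawn. It either sorts $y$ or returns a fixed permutation chosen uniformly at random.

For $a>0$ and $\mu\neq0$, define

$$n(a)=\#\{i:\mu_i\ge a\},\qquad M(a)=\sum_i\min(1,\mu_i^2/a^2),\qquad j(a)=n(a)\min\Big(1,\frac{\Lambda d}{M(a)}\Big),$$

and put

$$U=\sigma\|\mu\|_1+\int_0^\infty Z(j(a))\,da.$$

**Lemma 5.** *The expected NDCG of the method is at least $U/96$.*

*Proof.* Write $M_J(a)$ for the sum defining $M(a)$ restricted to $J$. Condition on the sets $J_l$, and fix $i\in J=J_l$.

The error of each estimate of $\mu_i$ is symmetric, so it is nonpositive with probability at least $1/2$. Suppose $\mu_i>0$. Use a union bound for collisions with larger coordinates, and Chebyshev's inequality for the other coordinates. The error then exceeds $\mu_i/2$ in absolute value with probability at most $4M_J(\mu_i)/w$. By Hoeffding's inequality and a union bound, with conditional probability at least $1/2$, all $l$ and $i\in J_l$ satisfy

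$$y_i^l\le\mu_i,\qquad\text{and}\qquad y_i^l\ge\mu_i/2\ \text{ if }\mu_i>0\text{ and }M_{J_l}(\mu_i)\le w/32. \tag{5}$$

For each $a$, let $h=2^{-l}$ be the largest sampling rate with $hM(a)\le w/128$. It exists because $M(a)\le m$, and it satisfies $hn(a)\ge j(a)$. Let $X_a$ count the $i\in J_l$ with $\mu_i\ge a$. Let $\mathcal E_a$ be the event $M_{J_l}(a)\le w/32$. Since $M_J$ is nonincreasing, (2) shows that under (5), sorting $y$ earns at least

$$\|y\|_D\ge\frac12\int_0^\infty Z(X_a)\mathbf 1_{\mathcal E_a}\,da.$$

Put $x=hn(a)$, and condition on one document with $\mu_i\ge a$ belonging to $J_l$. Two applications of Markov's inequality show that, with probability at least $1/3$, both $X_a\le1+3x$ and $M_{J_l}(a)\le1+3w/128\le w/32$. Splitting $Z(X_a)$ equally among the $X_a$ documents gives

$$\mathbb E\,Z(X_a)\mathbf 1_{\mathcal E_a}\ge\frac x3\cdot\frac{Z(1+3x)}{1+3x}\ge\frac{Z(x)}{12}.$$

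For $x<1$, the last step uses $Z(x)=x$ and $Z(1)=1$.

Sorting $y$ therefore earns at least $\frac1{48}\int Z(j(a))\,da$ in expectation. The random permutation earns $\sigma\|\mu\|_1$. Average the two. ∎

**Lemma 6.** $\Gamma(m,d)\|\mu\|_D\le11U$.

*Proof.* Taking $k=M=T$ in (4) gives $\Gamma\le2Z(d)/Z(T)\le2$. By concavity, for every $k\ge0$,

$$\Gamma Z(k)\le2Z(d)+2\sigma k. \tag{6}$$

Let $\mathcal A=\{a>0:M(a)>\Lambda d\}$. This set is empty or an interval starting at zero. We claim that

$$\Gamma Z(n(a))\le2Z(j(a))+2\sigma n(a)+2Z(d)\min\Big(1,\sqrt{\tfrac{M(a)}{\Lambda T}}\Big)\mathbf 1_{\mathcal A}(a). \tag{7}$$

Outside $\mathcal A$ we have $j(a)=n(a)$, so the claim follows from $\Gamma\le2$. Inside $\mathcal A$, we may assume $k=n(a)\ge1$. Put $M'=M(a)/\Lambda$, so that $j(a)=kd/M'$. There are three cases.

- If $M'\le k$, then $j(a)\ge d$ and (6) gives (7).
- If $M'\ge T$, the minimum in (7) equals one and (6) applies again.
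- Otherwise $k<M'<T$, and (7) follows from (4).

It remains to integrate the last term of (7). Put $\tau=U/Z(d)$ and

$$Q(a)=a^2M(a)=\sum_i\min(a,\mu_i)^2.$$

Then $(\log Q)'(a)=2n(a)/(aM(a))$ almost everywhere. Since $n(a)\le M(a)$, concavity gives $Z(j(a))\ge Z(d)\,n(a)/M(a)$ on $\mathcal A$. Hence $\int_{\mathcal A}n(a)/M(a)\,da\le\tau$.

It follows that $\log(Q(a)/Q(\tau))\le2$ for $a\in\mathcal A$ with $a>\tau$. As $Q$ is nondecreasing, every $a\in\mathcal A$ satisfies

$$Q(a)\le e^2Q(\tau)\le e^2\tau\|\mu\|_1\le e^2\tau U/\sigma=e^2\tau^2T.$$

With $s=e\tau/\sqrt\Lambda$, this says $M(a)/(\Lambda T)\le s^2/a^2$ on $\mathcal A$. It also forces $a\le s\sqrt m$ there. The last term of (7) thus integrates to at most

$$2Z(d)\,s\,\big(1+\tfrac12\log m\big)\le3eU.$$

The other two terms integrate to $2U$. By (2), the left side integrates to $\Gamma\|\mu\|_D$. ∎

Lemmas 5 and 6 give the first claim of Theorem 1(b). For any $P$, averaging over queries shows that some realization of the method has the same guarantee. This gives the bound on $\rho$.

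## 5 Sharper Results for the Standard Discounts

### 5.1 The Logarithmic Discount

The convex family of [16, Theorem 9] consists of the losses $\psi^*(\mathbf s)-\langle\mathbf s,u(\mathbf r)\rangle$, up to terms free of the scores $\mathbf s$. Its $\ell_q$ member, used in a dual encoder, is

$$\phi(z,\mathbf r)=\|Vz\|_q^2-2\langle Vz,u(\mathbf r)\rangle. \tag{8}$$

**Theorem 7.** *Let $D_j=1/\log_2(1+j)$ for all $j\le m$, with $m\ge16$ and $1\le d\le m$. Then*

$$\Big|\rho(m,d)-\frac{\log d}{\log m}\Big|\le C\,\frac{\log\log m}{\log m}.$$

*Moreover, there is a matrix $V\in\mathbb R^{m\times d}$ with the following property. For every finite $q\ge\log m$ and every $\eta$, minimizing the expectation of (8) and sorting $Vz$ earns at least a fraction $(\log d-C\log\log m)/\log m$ of the optimum. This guarantee persists if arbitrary further columns are appended to $V$.*

For large $q$, the loss (8) implicitly performs a recovery close to the $\ell_1$ minimization of compressed sensing [7]. We use the theorem of Kashin [13] and Garnaev and Gluskin [9]: there is a $d$-dimensional subspace $E\subseteq\mathbb R^m$ such that

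$$\|v\|_2\le C\sqrt{\log(em/d)/d}\;\|v\|_1\qquad\text{for all }v\perp E. \tag{9}$$

*Proof.* We first prove the guarantee. Let the column space of $V$ contain $E$. We may assume $d\ge\log^5m$, since otherwise there is nothing to prove. By homogeneity we may take $\|\mu\|_1=1$.

Let $\mathbf s$ be the optimal score vector and put $\nu=\nabla\frac12\|\mathbf s\|_q^2$. The vectors $\nu$ and $\mathbf s$ have the same sorted order. By optimality, $\nu-\mu$ is orthogonal to the columns of $V$. With $q'=q/(q-1)$,

$$\|\nu\|_{q'}=\|\mathbf s\|_q,\qquad\|\mathbf s\|_q^2=\langle\mathbf s,\nu\rangle=\langle\mathbf s,\mu\rangle\le\|\mathbf s\|_q.$$

So $\|\nu\|_1\le m^{1/q}\le e$. By (9), $\delta:=\|\nu-\mu\|_2\le C\sqrt{\log m/d}$.

Put $k=\lfloor d/\log^5m\rfloor$ and split $D_j=(D_j-D_k)_+ +\min(D_j,D_k)$. The first part is nonincreasing and has Euclidean norm at most $\sqrt k$. On that part, sorting $\nu$ instead of $\mu$ loses at most $2\sqrt k\,\delta\le C/\log^2m$. On the second part, every ranking earns between $D_m$ and $D_k$. Since $\|\mu\|_D\ge D_m$, the fraction earned is at least

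$$\frac{D_m}{D_k}-\frac C{\log m}\ge\frac{\log d-C\log\log m}{\log m}.$$

For the converse, let $N=\lceil d\log^4m\rceil$. If $N>m/2$, the bound follows from $\rho\le1$. Otherwise plant $N$ slots of weight one. The optimum is then at least $D_N$.

The total weight has mean $3N/2$ and variance at most $N$. Replacing it by its mean changes the expected NDCG by at most $N^{-1/2}$. Let $\pi$ and $\pi'$ be the rankings obtained from $z$ and $z^{(1)}$. By symmetry of the slots, Lemma 4 and the second part of (3), the method earns at most

$$\tfrac23\,\mathbb E\big[\theta_1D_{\pi(I_1)}\big]+N^{-1/2}\le\mathbb E\,D_{\pi'(I_1)}+C\sqrt{d/N}.$$

Here we used that $\theta_1$ is independent of $(I_1,\pi')$. Given the other slots, $I_1$ is uniform on at least $m/2$ documents. Therefore

$$\mathbb E\,D_{\pi'(I_1)}\le\frac{Z(m/2)}{m/2}\le\frac1{\log_2m}+\frac C{\log^2m}.$$

Dividing by $D_N$ gives $\rho(m,d)\le(\log d+4\log\log m+C)/\log m$. ∎

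### 5.2 Truncated NDCG under Low Noise

In the planted distributions, the optimal NDCG can itself be small. We now show that a large class of surrogates fails even when the optimum is one. Consider

$$\phi(z,\mathbf r)=\omega_0(z)+\sum_{i=1}^mu_i(\mathbf r)\,\omega_i(z)+c(\mathbf r),\qquad \omega_0,\dots,\omega_m\text{ convex}. \tag{10}$$

This class contains the convex family of [16] composed with any $V$, with or without a convex penalty on $z$.

**Theorem 8.** *Suppose $D_j=0$ for $j>K$, and $m\ge8Kd$. There is a distribution with binary labels that has the following properties.*

*(i) For each query, $K$ documents are always relevant, and every other document is relevant with probability at most $C(Kd/m)^{1/3}$.*

*(ii) A dual encoder of dimension two has NDCG equal to one.*

*(iii) Every convex method of dimension $d$ whose surrogate has the form (10) has expected NDCG at most $C(Kd/m)^{1/3}$.*

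*Proof.* Form $N=\lfloor m/K\rfloor$ blocks of $K$ documents. Documents in a block share their label, and leftover documents are irrelevant. Put $B=(N/d)^{1/3}\ge2$.

A query consists of a uniform block $I$ and independent $\theta_1,\dots,\theta_N\sim p$. Block $I$ is always relevant. Each other block $y$ is relevant independently with probability $\theta_y/B$. This gives (i).

Embed the documents of block $y$ as $(2y,-y^2)$, leftover documents as zero, and the query as $(I,1)$. Block $y$ then scores $I^2-(y-I)^2$, so block $I$ is ranked first. This gives (ii).

Every label that is a union of blocks has $u(\mathbf r)=\mathbf r/Z(K)$. Up to a constant, the expected surrogate is therefore

$$\omega_0+\sum_y\theta_y^{I\to B}\phi_y,\qquad\phi_y=\frac1{BZ(K)}\sum_{i\in\text{block }y}\omega_i.$$

The objective with weights $\theta$ is also an expected surrogate loss, so its minimum is attained.

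Let $g_y(z)$ be the total discount that the link gives to block $y$, divided by $Z(K)$. Then $\sum_yg_y\le1$. The expected NDCG is at most $\mathbb E\,g_I(z(\theta^{I\to B}))+2/B$. By (3) and Lemma 3, this is at most

$$\frac2N+\frac{CB^2d}N+\frac2B\le\frac CB.\qquad∎$$

## Supplementary Material

### Proof of Corollary 2

For NDCG@$K$ we have $Z(t)\asymp\min(t,1)$ and $T\asymp m$. Up to constants, (4) is minimized at $k=1$, where it has order $\min(1,d/M)+\sqrt{M/T}$. The minimum over $M$ has order $(d/T)^{1/3}$, reached at $M=d^{2/3}T^{1/3}$.

For $D_j=j^{-\beta}$, put $\alpha=1-\beta$. Then $Z(t)\asymp\min(t,t^\alpha)$ on $[0,m]$, and $T\asymp d^\alpha m^\beta$. So $\Gamma\asymp\min(\Gamma_1,\Gamma_2)$, where

$$\Gamma_1=\min_{k,M}\Big[(d/M)^\alpha+(d/k)^\alpha\sqrt{M/T}\Big],\qquad\Gamma_2=\min_{k,M}\Big[k^\beta d/M+(d/k)^\alpha\sqrt{M/T}\Big].$$

We have $\Gamma_1\ge(d/T)^\alpha$, and $k=M=T$ gives twice this value.

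In $\Gamma_2$, the first term times the square of the second equals $d^{1+2\alpha}k^{\beta-2\alpha}/T$. The sum is at least the cube root of this product, which is minimized at $k=1$ or $k=T$. At $k=T$ the cube root is at least $(d/T)^\alpha$. At $k=1$ it is $(d^{1+2\alpha}/T)^{1/3}$, and the admissible choice $M=(d^{2\beta}T)^{1/3}$ gives twice this value. Substituting for $T$ finishes the proof. ∎

### Proof of Lemma 3

The idea is to offset the change in weight $i$ by small changes in the other weights, so that the minimizer stays where it is. We then bound the likelihood cost of doing so.

**Step 1: Smoothing.** It suffices to treat smooth $\phi_y$, with $\phi_0$ strongly convex, and with $\varepsilon\langle\xi,z\rangle$ added to the objective, where $\xi\sim N(0,I_d)$ is independent of $\theta$.

Indeed, mollify the given functions and add $\lambda\|z\|_2^2$ to $\phi_0$. Send $\varepsilon$, the mollification width and $\lambda$ to zero, in that order. For each weight vector in the lemma, the minimizer converges to the least norm minimizer. Lower semicontinuity of $\mathsf H$ transfers the bound.

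Write $H_y=\nabla^2\phi_y(z)$ and $H(z,\theta)=H_0+\sum_y\theta_yH_y$. The optimality condition is

$$\xi=\xi(z,\theta):=-\varepsilon^{-1}\Big(\nabla\phi_0(z)+\sum_y\theta_y\nabla\phi_y(z)\Big).$$

For fixed $\theta\ge0$, this is a diffeomorphism in $z$. With $\gamma$ the standard Gaussian density, $z$ has conditional density

$$\varepsilon^{-d}\,\gamma(\xi(z,\theta))\det H(z,\theta). \tag{11}$$

Let $x=(\theta,\xi)\in\mathbb R^{N+d}$. Let $S_j$ and $-\kappa_j$ be the first and second derivatives of the log density of $x_j$, evaluated at $x_j$. For $j>N$ we have $S_j=-x_j$ and $\kappa_j=1$. For $y\le N$,

$$S_y=\frac4{\theta_y-1}-\frac4{2-\theta_y},\qquad\kappa_y=\frac4{(\theta_y-1)^2}+\frac4{(2-\theta_y)^2}\ge\max(1,|S_y|).$$

All $\kappa_j$ and $S_j^2$ are integrable.

**Step 2: Directions that preserve the minimizer.** Put $\lambda_y(z)=\operatorname{tr}(H(z,\mathbf 1)^{-1}H_y)$, so that $\sum_y\lambda_y\le d$. Call $y\le N$ *heavy* if $\lambda_y>1$, and *light* otherwise. There are at most $d$ heavy indices.

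Let $\ell_y=\operatorname{tr}(H(z,\theta)^{-1}H_y)$ for light $y$, and let $\ell_j=0$ for all other $j\le N+d$. Since $\theta\ge\mathbf 1$, we have $0\le\ell_y\le\lambda_y\le1$ for light $y$. Hence $\|\ell\|_2^2\le d$.

Let $\mathcal W(z)$ be the space of $v\in\mathbb R^{N+d}$ that vanish on the heavy indices and satisfy

$$\sum_{y\le N}v_y\nabla\phi_y(z)+\varepsilon(v_{N+1},\dots,v_{N+d})=0.$$

If $\theta$ moves by the first $N$ coordinates of $v\in\mathcal W(z)$, then $\xi(z,\theta)$ moves by the last $d$. The derivative of $\log\det H$ in this direction is $\langle\ell,v\rangle$.

Let $\Pi(z)$ be the orthogonal projection onto $\mathcal W(z)^\perp$. Its rank is at most $2d$. Define

$$\beta_j(z)=\Pi_{jj}+\lambda_j\mathbf 1\{j\text{ light}\},\qquad\mathcal K=\mathbb E\sum_j\kappa_j\beta_j,\qquad Y=(I-\Pi)\ell-\Pi S.$$

Then $0\le\beta_j\le2$, $\sum_j\beta_j\le3d$, and $\mathcal K<\infty$.

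**Step 3: Integration by parts.** Let $g(x_j)$ be either $S_j$ or an affine function of $x_j$. Fix $z$ and let $v=(I-\Pi)e_j$.

By (11), the product of $g$ and the joint density of $(z,\theta)$ is a compactly supported $C^1$ function of $\theta$. Its derivative along $(v_1,\dots,v_N)$ therefore integrates to zero. Integrating also over $z$ gives

$$\mathbb E\big[g'v_j+g\,\langle S+\ell,v\rangle\big]=0.$$

Subtracting the one dimensional identity $\mathbb E[g'+gS_j]=0$ yields

$$\mathbb E[g(x_j)Y_j]=\mathbb E[g'(x_j)\Pi_{jj}]. \tag{12}$$

Take $g=S_j$ and sum over $j$:

$$\mathbb E\|\Pi S\|_2^2=\mathbb E\Big[\sum_j\kappa_j\Pi_{jj}+\langle S,\ell\rangle-\langle\Pi S,\ell\rangle\Big]\le\mathcal K+\tfrac12\mathbb E\|\Pi S\|_2^2+\tfrac d2.$$

The two parts of $Y$ are orthogonal, so

$$\mathbb E\|Y\|_2^2\le2\mathcal K+2d. \tag{13}$$

**Step 4: Offsetting a changed weight.** Fix $i\le N$ and $a\in[0,B]$. Put $t=a-\theta_i$, so that $|t|\le B$. Define

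$$\zeta_i=B^2\Big(\sum_j\kappa_j\Pi_{ij}^2+\kappa_i\beta_i\Big).$$

Since $\sum_i\Pi_{ij}^2\le\Pi_{jj}$, we have $\sum_i\mathbb E\zeta_i\le2B^2\mathcal K$.

Let $\mathcal G$ be the event $\zeta_i\le1/100$. On $\mathcal G$ we have $\Pi_{ii}\le1/400$. In particular $i$ is light, because heavy indices have $\Pi_{ii}=1$. Set

$$v=\frac{t\,(I-\Pi)e_i}{1-\Pi_{ii}}\in\mathcal W(z).$$

This vector depends only on $z$ and $\theta_i$. It satisfies $v_i=t$ and $\sum_{j\ne i}\kappa_jv_j^2\le4\zeta_i$.

Let $F_b(z,\theta_{-i})$ be the joint density of $z$ and the other weights when weight $i$ is fixed at $b$. Let $f_b(z)$ be its marginal. Write $v_{-i}$ for the coordinates of $v$ in $[N]\setminus\{i\}$, and on $\mathcal G$ put

$$L=\frac{F_a(z,\theta_{-i}+v_{-i})}{F_{\theta_i}(z,\theta_{-i})}.$$

For fixed $z$ and $\theta_i=b$, the shift by $v_{-i}$ is a translation. The Cauchy–Schwarz inequality therefore gives

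$$\sqrt{f_b(z)f_a(z)}\ge\int\sqrt L\,\mathbf 1_{\mathcal G}\,F_b\,d\theta_{-i}.$$

Let $f=\int f_b\,p(b)\,db$ be the unconditional density of $z$. By Jensen's inequality,

$$\int\sqrt{ff_a}\,dz\ge\mathbb E\big[\sqrt L\,\mathbf 1_{\mathcal G}\big]. \tag{14}$$

We now bound $L$ on $\mathcal G$. By (11), it is a ratio of densities of the $x_j$, $j\ne i$, times a ratio of determinants.

For $y\in[N]\setminus\{i\}$, the bound $\kappa_yv_y^2\le1/25$ shows that $|v_y|$ is at most a tenth of the distance from $\theta_y$ to $\{1,2\}$. So $\theta_y+v_y$ stays in $(1,2)$, and $\kappa_y$ at most doubles along the way. By Taylor's theorem, the log of the density ratio is at least

$$\sum_{j\ne i}S_jv_j-4\zeta_i.$$

For the determinants, let $H=H(z,\theta)$ and $A_y=H^{-1/2}H_yH^{-1/2}$. These matrices are positive semidefinite and $\sum_{y=1}^NA_y\preceq I$. The ratio is $\det(I+X)$, with $X=\sum_{y=1}^Nv_yA_y$. Since $\operatorname{tr}(A_yA_{y'})\ge0$ and $v$ vanishes on the heavy indices,

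$$\Big\|\sum_{y\ne i}v_yA_y\Big\|_F^2\le\sum_{y\ne i}v_y^2\sum_{y'}\operatorname{tr}(A_yA_{y'})\le\sum_{y\ne i}v_y^2\ell_y\le4\zeta_i.$$

Also $\|tA_i\|_F\le B\ell_i\le\sqrt{\zeta_i}$. Thus $\|X\|_F\le3\sqrt{\zeta_i}<1/2$, and

$$\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2\ge\langle\ell,v\rangle-9\zeta_i.$$

Adding the two estimates gives

$$\log L\ge\frac{t(Y_i+\Pi_{ii}S_i)}{1-\Pi_{ii}}-13\zeta_i\ge tY_i-15\zeta_i-B^2Y_i^2.$$

The second step uses $2B\Pi_{ii}|S_i|\le\zeta_i$ and $2\Pi_{ii}|tY_i|\le\zeta_i+B^2Y_i^2$.

Since $\sqrt L\ge1+\frac12\log L$, on $\mathcal G$ we obtain

$$\sqrt L\,\mathbf 1_{\mathcal G}\ge1+\tfrac12tY_i-200\zeta_i-B^2Y_i^2.$$

This also holds off $\mathcal G$, where the right side is negative.

Applying (12) with $g=a-\theta_i$ gives $\mathbb E[tY_i]=-\mathbb E\Pi_{ii}\ge-\mathbb E\zeta_i$. So (14) yields

$$\mathsf H^2(f,f_a)\le401\,\mathbb E\zeta_i+2B^2\,\mathbb EY_i^2.$$

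The right side does not depend on $a$. Summing over $i$ and using (13), we get a universal $C_0$ such that, for every $B\ge2$,

$$\sum_i\sup_{a\in[0,B]}\mathsf H^2\big(z(\theta),z(\theta^{i\to a})\big)\le C_0B^2(\mathcal K+d). \tag{15}$$

**Step 5: Bounding $\mathcal K$.** Let $\delta_y$ be the $y$th summand of (15) for $B=2$. Conditioning on $\theta_y=a$ gives $z$ the law of $z(\theta^{y\to a})$. Since $\beta_y$ is a function of $z$ with values in $[0,2]$, (3) gives

$$\mathbb E[\beta_y\mid\theta_y]\le2\,\mathbb E\beta_y+4\delta_y.$$

For $h\ge1$, let $\tau(h)=\mathbb E[\kappa_1\mathbf 1\{\kappa_1>h\}]$. This depends only on $p$ and $h$, and tends to zero as $h\to\infty$. Splitting each $\kappa_j$ at $h$ and using (15),

$$\mathcal K\le3dh+\tau(h)\big(6d+16C_0(\mathcal K+d)\big).$$

Choose a universal $h$ with $16C_0\tau(h)\le1/2$. Then $\mathcal K\le Cd$, and (15) proves the lemma. ∎
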